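# Speed from Order: Fast Regression of Smooth Functions Using Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression on $[0,1]^d$ from $m$ noisy labels and a ranking of $n\ge m$ points. For Lipschitz functions, a correct ranking of enough points is known to give the isotonic rate $m^{-2/3}$ in every dimension. The optimal rate for smoother functions has remained open. We show that for every Hölder exponent $s>1$ the minimax squared error is, up to constant factors,
$$m^{-\frac{2s}{2s+1}}+n^{-\frac{2s}{d}}+a^2\min\{1,\nu/a\}^{\frac{d}{2d-1}},\qquad a=m^{-\frac{s}{2s+d}},$$
where $\nu$ is the probability that the ranking inverts a pair. An accurate ranking therefore makes labels as effective as they are in one dimension, and the rate approaches $1/m$ as $s$ grows. The result holds for rankings induced by i.i.d. scores under a known design density. When $n$ is polynomially large in $m$, it also holds for worst-case rankings and an unknown density.

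## 1 Introduction

Measuring a response is often much harder than deciding which of two inputs has the larger one. This matters most in nonparametric regression. Estimating an $s$-smooth function of $d$ variables from $m$ measurements incurs squared error $m^{-2s/(2s+d)}$ [10], which is very slow unless $d$ is small.

Xu, Balakrishnan, Singh and Dubrawski [16] showed that ordinal information can remove the dimension from this exponent. They rank $n$ points, label $m$ of them, and run isotonic regression along the ranking. For $s\le1$ and a correct ranking, the risk is $\widetilde O(m^{-2/3}+n^{-2s/d})$, which is optimal up to logarithms. Their theorems stop at $s=1$, and they raise the case $s>1$ in their concluding discussion. For such functions, their guarantee is the Lipschitz bound $\widetilde O(m^{-2/3}+n^{-2/d})$. When $s\ge d$, that is no better than discarding the ranking. This leaves the following question.

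> *Can a ranking be combined with higher smoothness to beat the isotonic rate in every dimension?*

We show that it can, and we determine the optimal rate. For example, take $s=2$ and $d=10$. Labels alone give $m^{-2/7}$, and isotonic regression gives about $m^{-2/3}$ once $n\ge m^{10/3}$. We obtain $m^{-4/5}$ with $n=m^2$.

The obstacle is that the map from rank to function value need not be smooth, even when the regression function $f$ is. Critical points of $f$ and corners of the domain both create singularities. We avoid smoothing this map. Instead, we integrate the gradient of a preliminary estimate over the points ranked below a given point. This recovers the function value up to a correction of *small total variation*. A smaller variation makes the correction cheaper to learn from labels, and the improved estimate then has a more accurate gradient.

Our contributions are as follows.

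- We give an identity that converts ranks into function values, and show that it is stable under errors in the gradient and in the ranking.
- For a correct ranking and every $s>1$, we prove that the minimax risk is of order $m^{-2s/(2s+1)}+n^{-2s/d}$, with no logarithmic factors.
- We determine the cost of ranking errors up to constants. The estimator does not need to know the error rate.
- For polynomially large $n$, we extend the result to worst-case permutations and unknown design densities.

### 1.1 Examples of Ordinal Supervision

**Human Judgments.** People can often order photographs by age, or properties by price, more reliably than they can supply the numbers [16].

**Uncalibrated Scores.** A pretrained model or a cheap simulator may order inputs well while reporting values on an arbitrary scale. We use only the order of such scores.

## 2 Regression with a Ranking

Fix $s>1$ and let $r=\lceil s\rceil-1$. The class $\mathcal F$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $1$. The design law $P$ has a density with $0<p_-\le p\le p_+$. We write $\|\cdot\|$ for the $L^2(P)$ norm. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d,s,p_-,p_+$ unless stated otherwise.

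**Definition 1 (Ranked data).** Let $(X_i,W_i)$, $i\le n$, be i.i.d. copies of $(X,W)$, where $X\sim P$ and the real score $W$ has no atoms. The joint law is arbitrary subject to
$$\Pr\big(f(X)<f(X'),\ W>W'\big)\le\nu$$
for an independent copy $(X',W')$. The learner knows $P$ and observes:

- all the points $X_i$ and the order of the scores $W_i$;
- labels $Y_i=f(X_i)+\xi_i$ for $i\le m$, where the $\xi_i$ are standard Gaussians independent of everything else.

We denote by $\mathfrak M(m,n,\nu)$ the minimax value of $\mathbb E\|\hat f-f\|^2$ over $f\in\mathcal F$ and all such joint laws.

A correct ranking, with ties broken at random, has $\nu=0$. Our target rate is
$$\rho(m,n,\nu)=m^{-\frac{2s}{2s+1}}+n^{-\frac{2s}d}+a_m^2\min\{1,\nu/a_m\}^{\theta},\qquad a_m=m^{-\frac{s}{2s+d}},\quad\theta=\frac d{2d-1}.$$
We also set $\gamma=1-1/d$, so that $\theta=1/(1+\gamma)$. For a prior $\Pi$ on a countable set, write $\operatorname{len}(\phi)=\log(1/\Pi(\phi))$.

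### 2.1 Rank refinement algorithm

The estimator works in rounds of doubling size. In each round, ranked points produce a list of candidates, and labels are used only to choose from that list. Put $M_k=\lfloor m/2^{k+1}\rfloor$ and $N_k=\lfloor n/2^{k+1}\rfloor$, and let $K$ be the largest $k$ with $M_k\ge2$. Labeled batches come from the first $\lfloor m/2\rfloor$ indices and ranked batches from the last $\lfloor n/2\rfloor$, so all batches are independent.

> **Algorithm 1: Rank refinement**
>
> Set $\tilde f=0$. For $k=K,\dots,1$:
> 1. Take $M=M_k$ fresh labeled points and $N=N_k$ fresh ranked points.
> 2. Integrate $\nabla\tilde f$ along the ranking to form lists of pseudo-label vectors (Proposition 5).
> 3. Fit a member of $\mathcal F$ to each vector with a robust loss, and allow local polynomial corrections (Proposition 6).
> 4. Choose a candidate by penalized least squares on the $M$ labels, and replace $\tilde f$ by its projection onto $\mathcal F$.
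>
> Return $\tilde f$.

Appendix A specifies each step in full.

## 3 Risk Analysis

For a correct ranking, our result reads as follows.

**Theorem 2 (Informal).** *A correct ranking of $\max\{m,m^{d/(2s+1)}\}$ points suffices to learn an $s$-smooth function of $d$ variables from $m$ labels at the one-dimensional rate $m^{-2s/(2s+1)}$. No ranking gives a faster rate.*

When $d=1$, labels alone attain this rate. In Propositions 3–7 we therefore assume $d\ge2$.

### 3.1 Relating ranks and values

Let $Q$ be the quantile function of $f(X)$. Let $G$ be the population rank of $W$, that is, its distribution function evaluated at $W$. Let $U$ be the population rank of $(f(X),G)$ in lexicographic order. Both $G$ and $U$ are uniform on $[0,1]$, and $f(X)=Q(U)$ almost surely. The difference $|U-G|$ is at most the conditional probability that $(X,W)$ forms an inverted pair with an independent copy. As in the footrule inequality of Diaconis and Graham [3], this gives
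$$\mathbb E|U-G|\le2\nu.\tag{1}$$

Consider a path from a low point of $f$ to a high one. If we add up the increments of $f$ over the part of the path where $f<v$, we get $v$ minus the starting value. Averaging over many paths turns this sum into an expectation under $P$.

**Proposition 3 (Flow identity).** *Let $A^-,A^+$ be Borel sets with $P(A^\pm)\ge u>0$, and let $X^\pm$ have law $P$ conditioned on $A^\pm$. There is a vector field $V$, depending only on $P$ and $A^\pm$, with $\|V\|_\infty\lesssim u^{-\gamma}$ and $\mathbb E|V(X)|\lesssim1$, such that for all $f\in\mathcal F$ and $v\in\mathbb R$,*
$$\mathbb E\big[\langle\nabla f,V\rangle(X)\,\mathbb 1\{f(X)<v\}\big]=\mathbb E\min\{v,f(X^+)\}-\mathbb E\min\{v,f(X^-)\}.\tag{2}$$
*Moreover, for all $g,g'\in(0,1)$,*
$$|Q(g')-Q(g)|\lesssim\min\{g,1-g\}^{-\gamma}\,|g'-g|.\tag{3}$$

At $v=f(x)$, the indicator in (2) is a comparison with $x$, which the ranking supplies. The gradient and the two sets are unknown, so we take them from a preliminary estimate $\tilde f\in\mathcal F$. Let $\tilde Q$ be the quantile function of $\tilde f(X)$. For $0<u\le1/2$, let $V_u$ be the field associated with
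$$A^-=\{\tilde f\le\tilde Q(u/2)\},\qquad A^+=\{\tilde f\ge\tilde Q(1-u/2)\}.$$
Define
$$H_u(g)=\mathbb E\big[\langle\nabla\tilde f,V_u\rangle(X)\,\mathbb 1\{G\le g\}\big],\qquad\beta(g)=\mathbb E\big|\mathbb 1\{U\le g\}-\mathbb 1\{G\le g\}\big|.$$
The function $H_u$ can be estimated without labels. By (1), $\int_0^1\beta\le2\nu$.

**Proposition 4 (Quantile decomposition).** *If $\|f-\tilde f\|\le\delta$, then on $[u,1-u]$ we have $Q=H_u+B_u+\Delta_u$, where*
$$|B_u|\lesssim1,\qquad\operatorname{TV}(B_u)\lesssim\delta^{1-1/s}u^{-\gamma/2}+\delta u^{-1/2},\qquad|\Delta_u(g)|\lesssim u^{-\gamma}\beta(g).$$

This decomposition explains the rate. A function of total variation $T$ can be learned from $m$ labels with squared error about $(T/m)^{2/3}$ [9]. With $T=\delta^{1-1/s}$, the equation $\delta^2=(T/m)^{2/3}$ has the solution $\delta^2=m^{-2s/(2s+1)}$. The proof makes this calculation rigorous in four steps.

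1. Use the decomposition to list a small number of pseudo-label vectors (Proposition 5).
2. Convert a robust fit at the ranked points into an approximation in $L^2(P)$ (Proposition 6).
3. Show that one round contracts the error (Proposition 7).
4. Iterate, and prove matching lower bounds (Theorem 8).

### 3.2 Minimax Bounds for Regression with a Ranking

Consider one round with $N\ge M\ge2$ and a fixed $\tilde f\in\mathcal F$. Write $a=a_M$. Index the ranked batch by $i\le N$, let $\pi_i$ be the rank of $W_i$ within it, and put
$$u_i=\frac{\min\{\pi_i,N+1-\pi_i\}}{N},\qquad\Xi(\delta)=\Big(\frac{\delta^{1-1/s}}M\Big)^{2/3}+\Big(\frac\delta M\Big)^{2/3}\log M+\frac{\log^2M}M.$$

**Proposition 5 (Pseudo-labels).** *For $\delta\in[1/M,2]$, one can construct from $\tilde f$ and the ranked batch a finite set $\mathcal Z(\delta)\subset\mathbb R^N$ with $\log|\mathcal Z(\delta)|\lesssim M\,\Xi(\delta)$. Suppose $\|f-\tilde f\|\le\delta$. Then, on an event $E_1$ of probability at least $1-C/M$, some $z\in\mathcal Z(\delta)$ satisfies $f(X_i)-z_i=\zeta_i+R_i$ for all $i$, where*
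$$\mathbb E\Big[\mathbb 1_{E_1}\frac1N\sum_i\zeta_i^2\Big]\lesssim\Xi(\delta),\qquad\mathbb E\Big[\mathbb 1_{E_1}\frac1N\sum_iu_i^\gamma|R_i|\Big]\lesssim\nu.$$

Ranking errors thus appear as contamination that is small in a weighted $L^1$ norm. We match it with a Huber-type loss whose threshold depends on the rank. For $w\in(0,1]$, let
$$\lambda_i=a(u_i/w)^\gamma,\qquad\ell_i(x)=\min\{x^2,\lambda_i|x|\}.$$
A good fit under this loss may still be far from $f$ in a few places. The next proposition shows that those places can be corrected cheaply.

**Proposition 6 (Local corrections).** *From $w$ and the ranked batch one can construct a prior on a countable set of functions, called patches, with the following property. On an event $E_2$ of probability at least $1-C/M$, every $e\in2\mathcal F$ has a patch $q$ with*
$$\|e-q\|^2+\frac{\operatorname{len}(q)}M\lesssim\frac1N\sum_i\ell_i(e(X_i))+a^2w+\Gamma.$$
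*Here $\Gamma\ge0$ does not depend on $e$, and $\mathbb E\Gamma\lesssim N^{-2s/d}+(\log N)/N$.*

Choosing among the corrected fits completes a round.

**Proposition 7 (Contraction).** *For every $\kappa>0$ there is a constant $C_\kappa$ such that the output $\hat f\in\mathcal F$ of one round satisfies*
$$\mathbb E\|\hat f-f\|^2\le\kappa\|\tilde f-f\|^2+C_\kappa\,\rho(M,N,\nu).$$

**Theorem 8 (Main result).** *For all $s>1$, $d\ge1$, $n\ge m\ge1$ and $\nu\in[0,1]$,*
$$\mathfrak M(m,n,\nu)\asymp m^{-\frac{2s}{2s+1}}+n^{-\frac{2s}d}+a_m^2\min\{1,\nu/a_m\}^{\frac d{2d-1}}.$$
*The upper bound is attained without knowledge of $\nu$.*

For $d\ge2$, a ranking therefore improves on the supervised rate $a_m^2$ by more than a constant factor exactly when $\nu=o(a_m)$.

In [16], the ranking may be any permutation with few inversions, and the estimator does not use the density. Our rate holds under those conditions too when ranked points are plentiful.

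**Theorem 9 (Worst-case rankings).** *Suppose that $p$ is unknown, apart from $p_\pm$. Let the ranking be any permutation, depending on $f$ and $X_1,\dots,X_n$, that inverts at most $\nu n^2$ pairs. Let the labeled set be an independent, uniformly random subset of size $m$. If $n\ge m^{3+2sd/(s-1)}$, then the minimax risk is of order*
$$m^{-\frac{2s}{2s+1}}+a_m^2\min\{1,\nu/a_m\}^{\frac d{2d-1}}.$$

## 4 Related Work

**Learning with comparisons.** The closest work is that of Xu et al. [16], who introduced the problem. For $s\le1$, they prove the upper bound $\widetilde O(m^{-2/3}+n^{-2s/d}+\min\{\sqrt\nu,a_m^2\})$. Their lower bound has noise term $\min\{\nu^2,m^{-2/(d+2)}\}$. Our lower bounds reuse their devices of monotone perturbations and of bumps confined to a subcube. We obtain the exponent $d/(2d-1)$ by making the level sets through that subcube small. Comparisons have also been studied as queries for classification [7, 17].

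**Surrogate responses.** Xia and Wainwright [15] train on responses imputed from auxiliary variables. Su, Zhou and Huang [11] give minimax rates for calibrating pseudo-labels when the conditional mean is smooth jointly in the input and the pseudo-label. We make no smoothness assumption about the score.

**Single-index models.** The rate $m^{-2s/(2s+1)}$ also arises when $f$ depends on one linear projection [4]. In that model, Hristache, Juditsky and Spokoiny [6] alternate between estimating gradients and estimating the index. Our iteration has a similar form, but it allows level sets of arbitrary shape.

**Techniques.** Averaging over segments is the classical route to Poincaré inequalities on convex sets [5, Chapter 7]. Our selection step is Barron's complexity regularization [1], and the exponential moment bound behind it is an instance of the central condition [14].

## 5 Discussion

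For smooth functions, an accurate ranking moves the whole dimension dependence of the exponent from the labels to the ranked points. Those points enter at the rate $n^{-2s/d}$ of noiseless interpolation.

Three questions remain. First, our sharp dependence on $n$ uses i.i.d. scores and a known density, and we have not determined the smallest $n$ for which Theorem 9 holds. Second, Algorithm 1 searches over exponentially many candidates, and we do not give a polynomial-time version. Third, the algorithm takes $s$ as an input, and we have not treated adaptation to it.

## References

[1] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.

[2] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 1973.

[3] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 1977.

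[4] S. Gaïffas and G. Lecué. Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics*, 2007.

[5] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 1983.

[6] M. Hristache, A. Juditsky and V. Spokoiny. Direct estimation of the index coefficient in a single-index model. *Annals of Statistics*, 2001.

[7] D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

[8] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.

[9] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 1997.

[10] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

[11] J. Su, Y. Zhou and J. Huang. Prediction-powered regression via calibration: Beyond the supervised minimax benchmark. arXiv:2611.30976, 2026.

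[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[14] T. van Erven, P. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

[15] E. Xia and M. J. Wainwright. Prediction aided by surrogate training. Preprint, 2024.

[16] Y. Xu, S. Balakrishnan, A. Singh and A. Dubrawski. Regression with comparisons: Escaping the curse of dimensionality with ordinal information. *JMLR*, 2020. arXiv:1806.03286.

[17] Y. Xu, H. Zhang, A. Singh, K. Miller and A. Dubrawski. Noise-tolerant interactive learning from pairwise comparisons. arXiv:1704.05820, 2017.

## Appendix A: Section 3 Proofs

The general-purpose lemmas used here are collected in Appendix B.

### Proof of Proposition 3

Take $X^-$, $X^+$ and a uniform point $Z$ of the cube to be independent. Follow the two segments $X^-\to Z\to X^+$, each in unit time, and call this path $x(\tau)$, $0\le\tau\le2$.

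On the first segment, $x(\tau)=(1-\tau)X^-+\tau Z$ has Lebesgue density at most $\min\{\tau^{-d},(1-\tau)^{-d}p_+/u\}$. Splitting at $\tau=u^{1/d}/2$ shows that the integral of this bound over $[0,1]$ is $O(u^{-\gamma})$. The second segment is symmetric. Hence the vector measure
$$A\mapsto\mathbb E\int_0^2\mathbb 1\{x(\tau)\in A\}\,x'(\tau)\,d\tau$$
has a density $V$ with respect to $P$, with $\|V\|_\infty\lesssim u^{-\gamma}$ and $\mathbb E|V(X)|\le2\sqrt d$.

The function $\tau\mapsto\min\{v,f(x(\tau))\}$ is Lipschitz. Its derivative is $\mathbb 1\{f(x(\tau))<v\}\langle\nabla f(x(\tau)),x'(\tau)\rangle$ almost everywhere. Integrating and taking expectations gives (2).

For (3), first let $g<g'$ and use $A^-=\{f\le Q(g)\}$ and $A^+=\{f\ge Q(g')\}$. Subtract (2) at $v=Q(g)$ from (2) at $v=Q(g')$. Since $\nabla f=0$ almost everywhere on each level set of $f$,
$$Q(g')-Q(g)=\mathbb E\big[\langle\nabla f,V\rangle\mathbb 1\{Q(g)<f<Q(g')\}\big]\lesssim(g'-g)\min\{g,1-g'\}^{-\gamma}.$$
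So $Q$ is locally Lipschitz on $(0,1)$, and $Q'(t)\lesssim\bar t^{-\gamma}$ almost everywhere, where $\bar t=\min\{t,1-t\}$.

Now take any $g,g'$ and put $L=|g'-g|$. If $L\le\bar g/2$, then $\bar t\ge\bar g/2$ between $g$ and $g'$, which gives (3). Otherwise, the integral of $\bar t^{-\gamma}$ over any interval of length $L$ is $O(L^{1-\gamma})=O(L\bar g^{-\gamma})$. ∎

### Proof of Proposition 4

Put $e=f-\tilde f$ and $V=V_u$. Up to null sets,
$$\{f(X)<Q(g)\}\subset\{U\le g\}\subset\{f(X)\le Q(g)\}.$$
As $\nabla f$ vanishes almost everywhere on the level set, (2) gives
$$\mathbb E\big[\langle\nabla f,V\rangle\mathbb 1\{U\le g\}\big]=Q(g)-\mathbb Ef(X^-)-\mathbb E\big(Q(g)-f(X^+)\big)_++\mathbb E\big(f(X^-)-Q(g)\big)_+.\tag{4}$$
The decomposition therefore holds with
$$B_u(g)=\mathbb Ef(X^-)+\mathbb E\big(Q(g)-f(X^+)\big)_+-\mathbb E\big(f(X^-)-Q(g)\big)_++\mathbb E\big[\langle\nabla e,V\rangle\mathbb 1\{G\le g\}\big],$$
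$$\Delta_u(g)=\mathbb E\big[\langle\nabla f,V\rangle\big(\mathbb 1\{U\le g\}-\mathbb 1\{G\le g\}\big)\big].$$
The bounds on $|B_u|$ and $|\Delta_u|$ follow from those on $\mathbb E|V|$ and $\|V\|_\infty$.

It remains to bound the variation of $B_u$. Its last term has total variation at most $\|\nabla e\|\,\|V\|$. We have $\|V\|^2\le\|V\|_\infty\mathbb E|V|\lesssim u^{-\gamma}$, so Lemma B.2 bounds this by $C\delta^{1-1/s}u^{-\gamma/2}$.

The second term of $B_u$ is nonnegative and nondecreasing. Since $\tilde f(X^+)\ge\tilde Q(1-u/2)$, its variation on $[u,1-u]$ is at most
$$\big(Q(1-u)-\tilde Q(1-u/2)\big)_++\mathbb E|e(X^+)|.$$
On $[1-u,1-u/2]$ we have $Q-\tilde Q\ge Q(1-u)-\tilde Q(1-u/2)$. Also $\|Q-\tilde Q\|_{L^2(0,1)}\le\delta$, because the monotone coupling minimizes mean squared distance. So the first summand is at most $\delta\sqrt{2/u}$. By Cauchy–Schwarz and $P(A^+)\ge u/2$, so is the second. The third term of $B_u$ is symmetric. ∎

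### Proof of Proposition 5

**Blocks.** Let $u_0=(\log^2M)/M$, and call $i$ *inner* if $u_i\ge u_0$. Group the inner indices into blocks $J$ of consecutive ranks. A block consists of the inner indices on one side of the median with $u_i\in[2u_J,4u_J)$, where $u_J\le1/2$ is a power of two. There are $O(\log M)$ blocks, at most two for each value of $u_J$, and $|J|\le4u_JN$.

Let $E_1$ be the event that $\min\{G_i,1-G_i\}\ge u_i/2$ for every inner $i$. By Chernoff's bound, the $k$th smallest $G_i$ is below $k/(2N)$ with probability at most $\exp(-k/6)$. Summing over $k\ge Nu_0\ge\log^2M$, from both ends, gives $\Pr(E_1^c)\lesssim1/M$. On $E_1$, we have $G_i\in[u_J,1-u_J]$ for all $i\in J$.

**Estimating $H$.** For $i\in J$, compute
$$\hat H_i=\frac1N\sum_{j:\,\pi_j\le\pi_i}\langle\nabla\tilde f,V_{u_J}\rangle(X_j).$$
Then $|\hat H_i-H_{u_J}(G_i)|\le S_J$, where
$$S_J=\sup_g\Big|\frac1N\sum_j\langle\nabla\tilde f,V_{u_J}\rangle(X_j)\mathbb 1\{G_j\le g\}-H_{u_J}(g)\Big|.$$
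Symmetrize, and apply Doob's $L^2$ inequality to the Rademacher partial sums taken in the order of the $G_j$. This gives $\mathbb ES_J^2\lesssim\|V_{u_J}\|^2/N\lesssim u_J^{-\gamma}/N$. Since $\gamma<1$,
$$\mathbb E\sum_Ju_JS_J^2\lesssim1/N.\tag{5}$$

**Covering $B$.** Put
$$T_J=C\big(\delta^{1-1/s}u_J^{-\gamma/2}+\delta u_J^{-1/2}\big),\qquad\varepsilon_J=\Big(\frac{T_J}{u_JM}\Big)^{1/3},$$
with $C$ the constant of Proposition 4. Consider the sequences on $J$ that are bounded by $C$ and have variation at most $T_J$ in rank order. Each is a bounded constant plus the difference of two nondecreasing sequences with values in $[0,T_J]$. By Lemma B.1(b) and $\varepsilon_J\gtrsim M^{-2/3}$, they have an $\varepsilon_J$-net $\mathcal B_J$ in root mean square with
$$\log|\mathcal B_J|\lesssim T_J/\varepsilon_J+\log M=Mu_J\varepsilon_J^2+\log M.$$
Moreover,
$$\sum_Ju_J\varepsilon_J^2=\sum_Ju_J^{1/3}\Big(\frac{T_J}M\Big)^{2/3}\lesssim\sum_J\Big[u_J^{1/(3d)}\Big(\frac{\delta^{1-1/s}}M\Big)^{2/3}+\Big(\frac\delta M\Big)^{2/3}\Big]\lesssim\Xi(\delta).\tag{6}$$
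Let $\mathcal Z(\delta)$ consist of the vectors that equal $\hat H$ plus an element of $\mathcal B_J$ on each block $J$, and vanish at the other indices. The size bound follows from (6).

**Approximation.** Suppose $\|f-\tilde f\|\le\delta$ and $E_1$ holds. By Proposition 4, some element of $\mathcal B_J$ is within $\varepsilon_J$ of $(B_{u_J}(G_i))_{i\in J}$. Let $z$ be the vector formed from these elements. For $i\in J$, set
$$R_i=Q(U_i)-Q(G_i)+\Delta_{u_J}(G_i).$$
Set $R_i=0$ at the other indices, of which there are at most $2Nu_0$. The residuals $\zeta_i=f(X_i)-z_i-R_i$ satisfy
$$\frac1N\sum_i\zeta_i^2\lesssim u_0+\sum_Ju_J(S_J^2+\varepsilon_J^2),$$
so (5) and (6) give the first claim. By (3) and Proposition 4,
$$u_i^\gamma|R_i|\lesssim|U_i-G_i|+\beta(G_i).$$
The right side has mean at most $4\nu$. ∎

### Proof of Proposition 6

**The event.** Partition the cube into cells $D$ of side $h=1/\lceil M^{1/(2s+d)}\rceil$. Then $h^s\asymp a$ and $a^2h^d\asymp1/M$. By Lemma B.1(c), there is $c_0>0$ such that, for every cell $D$ and every polynomial $q$ of degree at most $r$,
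$$P\big(|q|<c_0\sup\nolimits_D|q|\ \big|\ D\big)\le1/8.$$
Let $E_2$ be the event that, in every cell $D$:

- there are at least $p_-Nh^d/2$ ranked points;
- for every such $q$, at least three quarters of those points satisfy $|q|\ge c_0\sup_D|q|$.

The sets $\{|q|<t\}$ form a class of bounded VC dimension, and $Nh^d\gtrsim M^{2s/(2s+d)}$. Chernoff's bound, the VC inequality and a union bound over cells give $\Pr(E_2^c)\lesssim1/M$.

**The prior.** Let $\lambda_D$ be a median of the $\lambda_i$ with $X_i\in D$, and put $\lambda_D=a$ if $D$ contains no ranked point. A patch is specified by a set $\mathcal D$ of cells and a vector $k_D\in\mathbb Z^b$ for each $D\in\mathcal D$, where $b=\binom{r+d}d$. On $D\in\mathcal D$, with center $x_D$, it equals
$$a\sum_{|\alpha|\le r}k_{D,\alpha}\Big(\frac{x-x_D}h\Big)^\alpha.$$
Elsewhere it is zero. Give it probability proportional to
$$\prod_{D\in\mathcal D}\exp(-\lambda_D/a)\,(1+|k_D|)^{-b-1}.$$
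The normalizing constant is at most $\prod_D(1+C\exp(-\lambda_D/a))$. Hence
$$\operatorname{len}(q)\lesssim\sum_D\exp(-\lambda_D/a)+\sum_{D\in\mathcal D}\big[\lambda_D/a+\log(1+|k_D|)\big].\tag{7}$$

Let $\chi(x)=\exp(-x)+\log_+(1/x)$, a decreasing function. At least half the points of $D$ have $\lambda_i\le\lambda_D$, and each value $k/N$ is taken by at most two of the $u_i$. So on $E_2$,
$$\sum_Dh^d\chi(\lambda_D/a)\lesssim\frac1N\sum_i\chi\big((u_i/w)^\gamma\big)\le2\int_0^\infty\chi\big((u/w)^\gamma\big)\,du\lesssim w.\tag{8}$$

**Choosing the patch.** Assume $E_2$ and fix $e\in2\mathcal F$. Put
$$t_D=\sup_D|e|,\qquad\mathcal E_D=\frac1N\sum_{i:\,X_i\in D}\ell_i(e(X_i)).$$
On $D$, the function $e$ is within $Ca$ of its Taylor polynomial of degree $r$. Choose a sufficiently large constant $C_0\ge3$. If $t_D>C_0a$, then three quarters of the points of $D$ have $|e(X_i)|\gtrsim t_D$. At least one quarter of the points have both this property and $\lambda_i\ge\lambda_D$. Thus
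$$\mathcal E_D\gtrsim h^d\min\{t_D^2,\lambda_Dt_D\}\qquad\text{whenever }t_D>C_0a.\tag{9}$$
We distinguish three kinds of cell.

*Case 1: $t_D\le C_0a$.* Leave these cells unpatched. Their total squared error is $O(\mathbb E\min\{e(X)^2,a^2\})$. For every $x$ we have $\min\{x^2,a^2\}\le\ell_i(x)+a^2\mathbb 1\{u_i<w\}$, and at most $2wN$ indices have $u_i<w$. By Lemma B.3, the error is $O(\sum_D\mathcal E_D+a^2w+\Gamma)$.

*Case 2: $C_0a<t_D\le\lambda_D$.* Leave these cells unpatched as well. By (9), the squared error on $D$ is $O(h^dt_D^2)=O(\mathcal E_D)$.

*Case 3: $t_D>\max\{C_0a,\lambda_D\}$.* Write the Taylor polynomial in the variable $(x-x_D)/h$, and patch $D$ by rounding its coefficients to multiples of $a$. The remaining squared error on $D$ is $O(a^2h^d)$. Equivalence of norms on polynomials gives $|k_D|\lesssim t_D/a$. So the error on $D$, plus $1/M$ times its term in the second sum of (7), is at most a constant multiple of
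$$a^2h^d\Big[\frac{\lambda_D}a+\log\frac{t_D}a\Big]\le a^2h^d\Big[\frac{2\lambda_Dt_D}{a^2}+\log_+\frac a{\lambda_D}\Big]\lesssim\mathcal E_D+a^2h^d\chi(\lambda_D/a).$$
Here we used $\log(t_D/a)=\log(\lambda_Dt_D/a^2)+\log(a/\lambda_D)$, and then (9).

Sum over cells. By (8), the terms involving $\chi$ total $O(a^2w)$, and so does $1/M$ times the first sum in (7). ∎

### Proof of Proposition 7

For $z\in\mathbb R^N$ and $w\in(0,1]$, let $f_{z,w}$ minimize $\sum_i\ell_i(\phi(X_i)-z_i)$ over $\phi$ in the compact class $\mathcal F$. Given the ranked batch, define a prior on candidates as an equal mixture of two parts.

- The first is uniform on a minimal $a$-net of $\mathcal F$ in the supremum norm.
- The second draws $\delta$ and $w$ uniformly from the powers of two in $[1/M,2]$ and $[1/M,1]$, respectively. It then draws $z$ uniformly from $\mathcal Z(\delta)$ and $q$ from the patch prior for $w$. Its output is $f_{z,w}+q$.

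Clip all candidates to $[-1,1]$. The round selects one as in Lemma B.4 and projects it in $L^2(P)$ onto the closed convex set $\mathcal F$. Neither clipping nor projection increases the distance to $f$. Since the labeled batch is independent of the prior,
$$\mathbb E\|\hat f-f\|^2\le16\,\mathbb E\Omega,\qquad\Omega=\inf_\phi\Big\{\|\phi-f\|^2+\frac{\operatorname{len}(\phi)}M\Big\}.$$

By Lemma B.1(a), the first part of the prior always gives $\Omega\lesssim a^2+a^{-d/s}/M\lesssim a^2$. This proves the claim when $\nu\ge a$. It also shows that the complement of $E_1\cap E_2$ contributes $O(1/M)$ to $\mathbb E\Omega$.

Now let $\nu<a$. Take the smallest grid values with $\delta\ge\|f-\tilde f\|$ and $w\ge(\nu/a)^\theta$. On $E_1\cap E_2$, take $z$ from Proposition 5 and put $e=f-f_{z,w}\in2\mathcal F$. The loss satisfies $\ell_i(x+y)\le4\ell_i(x)+4\ell_i(y)$. By the optimality of $f_{z,w}$,
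$$\frac1N\sum_i\ell_i(e(X_i))\le\frac8N\sum_i\ell_i(\zeta_i+R_i)\lesssim\frac1N\sum_i\zeta_i^2+\frac{aw^{-\gamma}}N\sum_iu_i^\gamma|R_i|.$$
Apply Proposition 6 to $e$. The choice of $(\delta,w,z)$ adds $O(M\Xi(\delta))$ to the length, and $(\log N)/N\lesssim\Xi(\delta)$. Hence
$$\mathbb E\Omega\lesssim\Xi(\delta)+a\nu w^{-\gamma}+a^2w+N^{-2s/d}.$$
Since $w^{1+\gamma}\ge\nu/a$, we have
$$a\nu w^{-\gamma}\le a^2w\lesssim a^2(\nu/a)^\theta+1/M.$$

Finally, Young's inequality gives, for every $\kappa'>0$,
$$(\delta^2)^{\frac{s-1}{3s}}M^{-2/3}\le\kappa'\delta^2+C_{\kappa'}M^{-\frac{2s}{2s+1}},\qquad(\delta^2)^{1/3}M^{-2/3}\log M\le\kappa'\delta^2+C_{\kappa'}\frac{\log^{3/2}M}M.$$
Thus $\Xi(\delta)\le2\kappa'\delta^2+C'_{\kappa'}M^{-2s/(2s+1)}$. As $\delta\le2\|f-\tilde f\|+2/M$, taking $\kappa'$ small enough completes the proof. ∎

### Proof of Theorem 8

**Upper bound.** For $m<8$ the claim is trivial. For $d=1$, Lemma B.4 applied to an $a_m$-net of $\mathcal F$ gives risk $O(a_m^2)=O(m^{-2s/(2s+1)})$.

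Otherwise, put $c=\max\{1,2s/d\}$. Then $\rho(M_k,N_k,\nu)\lesssim2^{ck}\rho(m,n,\nu)$ for $k\le K$. Apply Proposition 7 with $\kappa=2^{-c-1}$ in each round, conditionally on the earlier rounds. The final risk is at most
$$\kappa^K\|f\|^2+C\sum_{k=1}^K\kappa^{k-1}2^{ck}\rho(m,n,\nu)\lesssim\frac1m+\rho(m,n,\nu)\lesssim\rho(m,n,\nu).$$

**Lower bound.** We apply Lemma B.1(d) three times to families $f_\sigma=f_0+\sum_k\sigma_k\psi_k$ with $f_0\in\frac12\mathcal F$. Each $\psi_k$ is a fixed smooth nonnegative bump, rescaled to lie inside a grid cell of width $h$ and to have height $c_1h^s$. For a small constant $c_1$, every $f_\sigma$ belongs to $\mathcal F$.

If the law of $(X,W)$ does not depend on $\sigma$, then neighboring data laws have Kullback–Leibler divergence $m\|\psi_k\|^2/2$. By Pinsker's inequality, it suffices to make this at most $1/4$.

*The first term.* Take $f_0(x)=x_1/2$ and $W=f_0(X)$. Let the bumps depend on $x_1$ only, with $h\asymp m^{-1/(2s+1)}$. For small $c_1$, every $f_\sigma$ is an increasing function of $x_1$, so the ranking is correct. Also $m\|\psi_k\|^2\lesssim c_1^2$. The risk is at least a constant multiple of $h^{2s}\asymp m^{-2s/(2s+1)}$.

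*The second term.* Keep $f_0$, and use bumps on cubes of side $h\asymp n^{-1/d}$ with $np_+h^d\le1/2$. Let $W=f_\sigma(X)$. This score has no atoms, because $f_\sigma$ is strictly increasing in $x_1$. Changing $\sigma_k$ changes the data only if some $X_i$ falls in the $k$th cube, which has probability at most $1/2$. The risk is at least a constant multiple of $h^{2s}\asymp n^{-2s/d}$.

*The third term.* Take $f_0(x)=(x_1+\dots+x_d)/(2d)$ and $W=f_0(X)$. Put $a=a_m$ and $h=1/\lceil m^{1/(2s+d)}\rceil$. Place bumps, of height at most $a$, only in the corner $[0,L]^d$, where $L\le1$ is a multiple of $h$.

Suppose a pair is inverted for some $\sigma$. Then one of its points lies in the corner, and the two values of $f_0$ differ by at most $a$. Since $a\lesssim h\le L$, the other point has all coordinates $O(L)$. It therefore lies in a slab of volume $O(aL^{d-1})$. So the probability that a pair is inverted for some $\sigma$ is at most $C_1aL^{2d-1}$.

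Choose the largest admissible $L\ge0$ with $C_1aL^{2d-1}\le\nu/2$. If $L=0$, then $a^2(\nu/a)^\theta\lesssim a^2h^d\lesssim1/m$, which the first term already covers. Otherwise $L^d\gtrsim\min\{1,\nu/a\}^\theta$. Again $m\|\psi_k\|^2\lesssim c_1^2$, so the risk is at least a constant multiple of $a^2L^d$. ∎

### Proof of Theorem 9

**Lower bound.** The construction for the first term uses a correct ranking and applies unchanged. For the third term, consider the event that at most $\nu n^2$ pairs are inverted by $f_0$ for some $\sigma$. It depends only on the design, and by Markov's inequality it has probability at least $1/2$.

Supply the order of $f_0$ on this event, and the true order otherwise. Conditioning on the event at most doubles the divergences, so they are at most $1/2$ and Lemma B.1(d) applies conditionally. The unconditional risk is at least half the conditional risk.

**Upper bound.** We simulate the model of Definition 1. Partition the cube into cells of side $\eta=1/\lceil m^{2s/(s-1)}\rceil$. Each cell contains $\Omega(m^3)$ design points in expectation. Except with probability $O(1/m)$, all cell counts are within a factor of two of their means. Condition on such a design and on the permutation $\pi$.

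Draw $I$ uniformly from $\{1,\dots,n\}$, draw $X$ uniformly from the cell containing $X_I$, and let $W$ be $\pi(I)$ plus an independent uniform variable on $(0,1)$. Then:

- $X$ has a known density with values in $[p_-/2,2p_+]$;
- $|f(X)-f(X_I)|\lesssim\eta$;
- $W$ inverts the order of the values $f(X_I)$ with probability at most $\nu$.

The learner generates $n$ independent copies of $(X,W)$. It also replaces each labeled input by a uniform point of its cell. The resulting labeled sample, in random order, is within total variation $O(m^2/n+\sqrt m\,\eta)=O(1/m)$ of $m$ independent labeled examples from the new density. The first term accounts for sampling without replacement, and the second for the shift in the Gaussian means.

The loss is bounded, and the two $L^2$ norms are equivalent. It therefore suffices to prove the upper bound of Theorem 8 for the simulated data. For $d=1$ that bound uses only labels, so assume $d\ge2$.

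Define $U$ as the lexicographic rank of $(f(X_I),G)$. Then (1) still holds. The quantile functions of $f(X_I)$ and $f(X)$ differ by $O(\eta)$, so $f(X)=Q(U)+O(\eta)$. Consequently, the events $\{U\le g\}$ and $\{f(X)<Q(g)\}$ differ only where $|f(X)-Q(g)|\le C\eta$.

We claim that, for every $v$,
$$\int\mathbb 1\{|f-v|\le C\eta\}\,|\nabla f|\,dx\lesssim\eta^{1-1/s}.\tag{10}$$
Cut a line parallel to the $j$th axis into $\lceil\eta^{-1/s}\rceil$ equal intervals. On each interval, $f$ is within $O(\eta)$ of a polynomial $q$ of degree at most $r$, and $\int|\partial_jf-q'|\lesssim\eta$. Since $q$ has at most $r$ monotone pieces, $\int\mathbb 1\{|q-v|\le C'\eta\}|q'|\lesssim\eta$. Summing over intervals, integrating over lines and summing over $j$ proves (10).

By (10), identity (4) now holds up to an error $O(u^{-\gamma}\eta^{1-1/s})$. Every block has $u_J\gtrsim1/m$, so this error is $O(1/m)$. In Proposition 5, absorb it into $\zeta_i$, together with the $O(\eta)$ error in $f(X_i)=Q(U_i)$. The conclusion of that proposition is unchanged, and no later step uses the relation between $W$ and $f$. The risk is therefore $O(\rho(m,n,\nu))$, and here $n^{-2s/d}\le1/m$. ∎

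## Appendix B: Analytic and Probabilistic Tools

**Lemma B.1 (Standard facts).**

*(a) [8] For $0<t\le1$, the classes $\mathcal F$ and $2\mathcal F$ have $t$-nets in the supremum norm of log-cardinality $O(t^{-d/s})$.*

*(b) [13, Theorem 2.7.5] For every probability measure $\mu$ on $\mathbb R$, the nondecreasing functions with values in $[0,T]$ have an $\varepsilon$-net in $L^2(\mu)$ of log-cardinality at most $CT/\varepsilon$, with $C$ universal.*

*(c) [2] For every $\varepsilon>0$ there is $c=c(d,r,\varepsilon)>0$ with the following property. For every cube $D$ and every polynomial $q$ of degree at most $r$, the set $\{x\in D:|q(x)|<c\sup_D|q|\}$ has volume at most $\varepsilon\operatorname{vol}(D)$.*

*(d) (Assouad's lemma [12, Chapter 2].) Let $f_\sigma=f_0+\sum_k\sigma_k\psi_k$, where $\sigma$ ranges over binary vectors and the $\psi_k$ have disjoint supports. Suppose the data laws are within total variation $1/2$ whenever two vectors differ in one coordinate. Then every estimator has $\max_\sigma\mathbb E_\sigma\|\hat f-f_\sigma\|^2\gtrsim\sum_k\|\psi_k\|^2$.*

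The next lemma is a form of the Gagliardo–Nirenberg inequality. It is the step at which smoothness beyond Lipschitz reduces the total variation.

**Lemma B.2.** *Every $e\in2\mathcal F$ satisfies $\|\nabla e\|\lesssim\|e\|^{1-1/s}$.*

*Proof.* Assume $e\ne0$. On a grid of side $h$, let $q$ be the piecewise Taylor polynomial of $e$. Then $|e-q|\lesssim h^s$ and $|\nabla e-\nabla q|\lesssim h^{s-1}$. Equivalence of norms on polynomials, applied on each cell, gives $\|\nabla q\|\lesssim\|q\|/h$. Hence $\|\nabla e\|\lesssim\|e\|/h+h^{s-1}$. Take $h=1/\lceil\|e\|^{-1/s}\rceil$, and note that $\|e\|\le2$. ∎

**Lemma B.3.** *Let $P_N$ be the empirical measure of $N\ge2$ independent draws from $P$. There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\lesssim N^{-2s/d}+(\log N)/N$ such that, for all $e\in2\mathcal F$ and $0<a\le1$,*
$$\int\min\{e^2,a^2\}\,dP\lesssim\int\min\{e^2,a^2\}\,dP_N+\Gamma.$$

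*Proof.* For each power of two $t\le1$, take a $(t/4)$-net $\mathcal N_t$ of $2\mathcal F$ as in Lemma B.1(a). Put
$$\Gamma_t=\max_{e'\in\mathcal N_t}\big(P(|e'|>3t/4)-2P_N(|e'|>3t/4)\big)_+.$$
For any fixed set $A$, the binomial moment generating function gives $\mathbb E\exp\{N(P(A)-2P_N(A))/2\}\le1$. By Jensen's inequality, $\mathbb E\Gamma_t\lesssim\min\{1,t^{-d/s}/N\}$.

Every $e\in2\mathcal F$ satisfies $P(|e|>t)\le2P_N(|e|>t/2)+\Gamma_t$. Multiply by $t^2$ and sum over the powers of two $t\le a$, using
$$\sum_{t\le a}t^2\mathbb 1\{|x|>t\}\asymp\min\{x^2,a^2\}.$$
This gives the inequality with $\Gamma=\sum_{t\le1}t^2\Gamma_t$. Splitting that sum at $t=N^{-s/d}$ gives the bound on its mean. ∎

The last lemma is a version of Barron's oracle inequality [1].

**Lemma B.4.** *Fix a prior on a countable set of functions with values in $[-1,1]$. Given $M$ independent labeled examples, let $\hat\phi$ minimize $\sum_i(Y_i-\phi(X_i))^2+4\operatorname{len}(\phi)$. Then*
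$$\mathbb E\|\hat\phi-f\|^2\le\inf_\phi\Big\{4\|\phi-f\|^2+\frac{16\operatorname{len}(\phi)}M\Big\}.$$

*Proof.* A minimizer exists, because only finitely many candidates have length below any given bound. Put $\Lambda(\phi)=\sum_i[(Y_i-\phi(X_i))^2-\xi_i^2]$. Integrating out the Gaussian noise and using $|\phi-f|\le2$,
$$\mathbb E\exp(-\Lambda(\phi)/4)=\Big(\mathbb E\exp\big(-(\phi-f)(X)^2/8\big)\Big)^M\le\exp\big(-M\|\phi-f\|^2/16\big).$$
Therefore
$$\mathbb E\sum_\phi\exp\Big\{\frac M{16}\|\phi-f\|^2-\frac{\Lambda(\phi)}4-\operatorname{len}(\phi)\Big\}\le1.$$
Keep only the term $\hat\phi$ and apply Jensen's inequality. By the definition of $\hat\phi$, for every $\phi$,
$$\frac M{16}\,\mathbb E\|\hat\phi-f\|^2\le\mathbb E\Big[\frac{\Lambda(\hat\phi)}4+\operatorname{len}(\hat\phi)\Big]\le\frac M4\|\phi-f\|^2+\operatorname{len}(\phi).\qquad∎$$
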